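\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{counterexample}[theorem]{Counterexample}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sy}{\mathsf{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

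\title{Identifiability and Stability of Generative Drifting\\ from One Coordinate of the Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drifting field compares a data law and a model law on $\R^d$ through the difference of their kernel-weighted barycenters. Lee and Chun proved that, for Gaussian and Mat\'ern kernels, the two laws agree when all $d$ coordinates of this field vanish everywhere. We ask how many coordinates are needed. For the Gaussian kernel, every compactly supported data law needs all $d$. For the Laplace kernel and data on a thin set, one is enough in every dimension. Precisely, let the data law be singular with respect to Lebesgue measure on its affine hull, as are finite datasets and laws on curved submanifolds. For every direction outside a countable union of hyperplanes, if the component of the field in that direction vanishes near the data, then the model law equals the data law. Nothing is assumed about the model. The theorem holds for a class of kernels with a cusp at the origin, which contains the Mat\'ern family and also kernels that are not positive definite. Its proof rests on a two-term expansion of the singularities of the field and on the De Philippis--Rindler structure theorem. Some densities need all $d$ coordinates, but for Mat\'ern kernels two prescribed coordinates identify a generic law, singular or not. Finally, under quantitative hypotheses on singular data, recovery from one coordinate is H\"older stable up to the model mass outside the observation region.
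\end{abstract}

\section{Introduction}

\subsection{The drifting field}

\noindent The drifting scheme of Deng et al.~\cite{deng} trains a one-step generator by displacing its samples along a vector field that depends on the data law $p$ and the model law $q$. For a positive kernel $\kappa$ and a probability measure $r$ on $\R^d$, write
\[
u_r(x):=\int\kappa(x-y)\,r(dy),\qquad
w_r(x):=\int(y-x)\kappa(x-y)\,r(dy),\qquad
a_r(x):=x+\frac{w_r(x)}{u_r(x)}.
\]
The drifting field is the difference of the two barycenters,
\[
V_{p,q}:=a_p-a_q .
\]
The default kernel in \cite{deng} is the Laplace kernel $e^{-\norm z/\tau}$. Lee and Chun \cite[Theorems 3.7 and 3.17]{leechun} proved that $V_{p,q}\equiv0$ implies $p=q$ for their companion-elliptic kernels, which are the Gaussian and Mat\'ern kernels, and for blockwise products of these.

\subsection{Problem formulation and main results}

\noindent The condition $V_{p,q}\equiv0$ imposes $d$ scalar equations on one unknown measure. In the proof for product kernels in \cite{leechun}, each block of coordinates has its own task: it makes $u_p/u_q$ independent of the variables in that block. Product measures show that no block can be omitted. The Euclidean Laplace kernel does not factor, so one of its coordinates may carry information about all the variables. This suggests three questions.
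\begin{enumerate}[label=(Q\arabic*)]
\item \emph{One coordinate.} For a fixed unit vector $e$, can the scalar equation $e\cdot V_{p,q}=0$ force $q=p$ among all probability measures $q$?
\item \emph{General data.} How many coordinates suffice in the worst case, and how many for a generic $p$?
\item \emph{Stability.} Does a small value of $e\cdot V_{p,q}$ near the data control the distance between $p$ and $q$?
\end{enumerate}

\noindent The answer to (Q1) depends on the kernel. For the Gaussian kernel, even $d-1$ coordinates fail for every compactly supported $p$ (Counterexample~\ref{cex:constant}). Now let $\kappa$ be the Laplace kernel, or any cusp kernel in the sense of Assumption~\ref{ass:cusp}, and let $p$ be singular with respect to Lebesgue measure on its affine hull. Our main result, Theorem~\ref{thm:one}, states that for all $e$ outside countably many hyperplanes and all $q$,
\[
e\cdot V_{p,q}=0\ \text{ on an open set of full $p$-measure}
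\qquad\Longrightarrow\qquad q=p .
\]
For a finite dataset, every $e$ that is not orthogonal to the affine hull works.

For (Q2), each kernel has a density for which $d-1$ coordinates fail (Counterexample~\ref{cex:constant}). For Mat\'ern kernels this is exceptional. There is one Gaussian mixture $p_*$ such that, for every $p_0$ and all but countably many $t\in[0,1]$, the first two coordinates identify $(1-t)p_0+tp_*$ (Theorem~\ref{thm:two}).

For (Q3), we prove a H\"older estimate with a tail term, under a dimension bound and a margin condition on $p$ (Theorem~\ref{thm:holder}). Without these two conditions, tightness still gives weak convergence (Corollary~\ref{cor:tight}).

\subsection{Related work}

\noindent The closest work is \cite{leechun}. It treats arbitrary $p$, uses the whole field on the whole space, and asks whether identifiability extends to other kernels with positive Fourier transform. For singular data as above, Theorem~\ref{thm:one} gives this extension for all cusp kernels, from one coordinate and with no condition on the sign of $\widehat\kappa$. The companion identities of \cite{leechun} are the starting point of Section~\ref{sec:two}, and their mass-escape example explains the tail term in Section~\ref{sec:stability}.

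For the Gaussian kernel the field is a difference of scores, which yields identifiability \cite{cao,lai}. Kazanskii et al.~\cite{kazanskii} use analyticity to reduce the observation region to any nonempty open set, and point out that their argument does not cover the Laplace kernel. He et al.~\cite{he} show that vanishing on the support of $p$ alone is insufficient. Other non-Gaussian results change the field \cite{esteban,franz,he}. Andersson and Mol\'en \cite{andersson} observe the field at finitely many points, for densities in or near a known finite-dimensional space. We know of no earlier result on recovering an unrestricted measure from a proper subset of the coordinates.

Our tools are classical. The expansion in Lemma~\ref{lem:expansion} is a paraproduct decomposition in the manner of Bony \cite{bony}. Lemma~\ref{lem:ridge} uses Whitney-type smoothing at a variable scale \cite{stein}. Describing the tangent directions of a singular measure by vector measures with measure divergence is an idea from Alberti and Marchese \cite{alberti}. That these directions cannot span the space is the theorem of De Philippis and Rindler \cite{dpr} behind the converse of Rademacher's theorem.

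\section{Notation and preliminary facts}

\noindent We fix $d\ge2$ and write $\cP(\R^d)$ for the Borel probability measures. All kernels below are positive and even, with $\kappa$ and $z\kappa$ bounded, continuous and integrable. Hence $V_{p,q}$ is defined and continuous everywhere, and so is the positive function
\[
H:=u_q/u_p .
\]
We write $|A|$ for Lebesgue measure, $\mu|_A$ for restriction, and $\jp\xi:=(1+\norm\xi^2)^{1/2}$. The Fourier transform is $\widehat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$. We fix an even smooth probability density $\zeta$ supported in the unit ball and set $\zeta_s:=s^{-d}\zeta(\cdot/s)$.

The symbol class $\Sy^t$ consists of the smooth $\lambda$ with $\norm{\nabla^n\lambda(\xi)}\le C_n\jp\xi^{t-n}$ for all $n\ge0$. Let $\chi_0$ be smooth and radial, equal to $1$ for $\norm\xi\le1$ and to $0$ for $\norm\xi\ge2$, and put $\chi_j(\xi):=\chi_0(2^{-j}\xi)-\chi_0(2^{1-j}\xi)$ for $j\ge1$. We rely on the following known results.
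\begin{enumerate}[label=(F\arabic*)]
\item \emph{Dyadic bounds} \cite[Chapter 2]{bcd}. If $\lambda\in\Sy^t$, then for all $n,N$,
\[
\norm{\nabla^n\mathcal F^{-1}(\chi_j\lambda)(z)}\le C_{n,N}\,2^{j(d+t+n)}(1+2^j\norm z)^{-N}.
\]
Consequently, $\mathcal F^{-1}\lambda$ is smooth away from $0$, decays rapidly with all its derivatives, and lies in $W^{n,1}$ if $t<-n$. If $t>0$, the multiplier $\Lambda$ with symbol $\lambda$ satisfies $\norm{\Lambda\zeta_s}_{L^1}\le Cs^{-t}$ for $0<s\le1$, and
\[
\norm{\Lambda g}_{W^{1,1}}\le C2^{j(t+1)}\norm g_{L^1}
\qquad\text{if }\supp\widehat g\subset\{\norm\xi\le2^{j+2}\}.
\]
\item \emph{Bessel kernel} \cite[Chapter V]{stein}. Let $G:=\mathcal F^{-1}\jp\xi^{-2}$. For $1\le t<d/(d-1)$ we have $G,\nabla G\in L^t$, and $W^{1,1}$ embeds in $L^t$.
\item \emph{Regularized distance} \cite[Chapter VI]{stein}. For a nonempty closed set $K$ there is a function $D$ comparable to $\dist(\cdot,K)$ and smooth on $K^c$, with $\norm{\nabla D}+D\norm{\nabla^2D}\le C$ there.
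\item \emph{Lusin property} \cite{liu}. A function in $W^{n,1}(\R^d)$ agrees with a $C^n$ function outside a set of arbitrarily small measure. Two $W^{1,1}_{\rm loc}$ functions have the same gradient almost everywhere on the set where they agree.
\item \emph{Structure theorem} \cite[Corollary 1.12]{dpr}. Let $T_1,\dots,T_k$ be finite $\R^k$-valued measures on $\R^k$ whose divergences are finite measures. Let $\pi$ be a finite positive measure with $\pi\ll|T_i|$ for each $i$. If the vectors $(dT_i/d|T_i|)(x)$ span $\R^k$ for $\pi$-almost every $x$, then $\pi$ is absolutely continuous.
\end{enumerate}

\section{Identifiability}

\subsection{Constant fields and the cusp class}

\noindent We begin with the obstruction to omitting coordinates and then introduce the kernels that remove it. Section~\ref{sec:expansion} computes the singularities of the field, Section~\ref{sec:one} treats singular data, and Section~\ref{sec:two} treats generic data.

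\begin{definition}[Identifying direction]
A unit vector $e$ \emph{identifies} $p\in\cP(\R^d)$ if, for every $q\in\cP(\R^d)$ and every open $U$ with $p(U)=1$, the condition $e\cdot V_{p,q}=0$ on $U$ implies $q=p$.
\end{definition}

\begin{counterexample}[Nonzero constant fields]\label{cex:constant}
Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\kappa(z)=e^{-\norm z^2/2\tau^2}$ and $p$ has compact support, or
\item $\kappa$ is arbitrary and $p$ has density $\kappa/\norm\kappa_{L^1}$.
\end{enumerate}
Then for every $h\in\R^d$ there is $q$ with $V_{p,q}\equiv-h$. In particular, for any $d-1$ directions there is $q\ne p$ for which these $d-1$ components of $V_{p,q}$ vanish on $\R^d$.
\end{counterexample}

\begin{proof}
In (i), normalize $e^{h\cdot y/\tau^2}p(dy)$ and translate it by $h$ to obtain $q$. Completing the square gives $u_q(x)=Ce^{h\cdot x/\tau^2}u_p(x)$. Since $a_r=x+\tau^2\nabla\log u_r$, we get $a_q=a_p+h$.

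In (ii), the weight $\kappa(x-y)\kappa(y)$ is invariant under $y\mapsto x-y$, which gives the familiar identity $a_p(x)=x/2$. The translate $q$ of $p$ by $2h$ has $a_q(x)=x/2+h$.

For the last assertion, take $h\neq0$ orthogonal to the given directions.
\end{proof}

\noindent Fix a unit vector $e$ and set
\begin{equation}\label{eq:W}
v_r:=e\cdot w_r,\qquad W:=u_qv_p-u_pv_q=u_pu_q\,e\cdot V_{p,q}.
\end{equation}
To see how the Laplace kernel differs from the Gaussian, suppose for a moment that $p$ and $q$ are finitely supported. Then $v_p,v_q$ are $C^1$, while $u_p,u_q$ have conical points at the atoms. The cone of $W$ at $y$ has coefficient proportional to $v_p(y)q(\{y\})-v_q(y)p(\{y\})$. If $W=0$ near $y$ and $v_p(y)\ne0$, it follows that $q(\{y\})=H(y)p(\{y\})$. We will extend this relation to singular $p$ and arbitrary $q$, and also to the set $\{v_p=0\}$, which is the main difficulty. The kernel enters through the following properties.

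\begin{assumption}[Cusp class]\label{ass:cusp}
The kernel $\kappa$ is positive, continuous and integrable, and:
\begin{enumerate}[label=(C\arabic*)]
\item $\widehat\kappa-c\jp\xi^{-m}\in\Sy^{-m-\delta}$ for some $c\ne0$, $m>d$ and $\delta>0$;
\item $\kappa(z)=\phi(\norm z)$, where $\phi'<0$ on $(0,\infty)$.
\end{enumerate}
We call such a kernel a \emph{cusp kernel} and put $\alpha:=m-d$ and $b:=\min\{\alpha,1/2\}$.
\end{assumption}

\begin{example}[Mat\'ern and exponential-power kernels]
A Mat\'ern kernel satisfies (C2) and has Fourier transform proportional to $(1+\ell^2\norm\xi^2)^{-\nu-d/2}$. It is a cusp kernel with $\alpha=2\nu$, and the Laplace kernel is the case $\alpha=1$. Finite positive combinations of Mat\'ern kernels are cusp kernels as well.

So is $\kappa(z)=e^{-\norm z^\alpha}$ for every $\alpha>0$ that is not an even integer. Indeed, $\kappa_*:=\kappa-(1-\norm z^\alpha)\chi_0(z)$ satisfies $\norm{\nabla^n\kappa_*}\le C_n\norm z^{2\alpha-n}$ near $0$ and decays rapidly with its derivatives. A dyadic decomposition in $z$ gives $\widehat\kappa_*\in\Sy^{-d-2\alpha}$. For $\norm\xi\ge1$, the transform of $\norm z^\alpha\chi_0$ is a nonzero multiple of $\norm\xi^{-d-\alpha}$ up to a rapidly decreasing term. For $\alpha>2$ these kernels are not positive definite.
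\end{example}

\subsection{Singular expansion of the field}\label{sec:expansion}

\noindent In this subsection and the next, $\kappa$ is a cusp kernel. By (F1), the pieces $\kappa_j:=\mathcal F^{-1}(\chi_j\widehat\kappa)$ satisfy
\begin{equation}\label{eq:dyadic}
\norm{\nabla^n\kappa_j(z)}\le C_{n,N}\,2^{j(n-\alpha)}(1+2^j\norm z)^{-N}.
\end{equation}
Summing over $j$ shows that $\kappa$ is bounded and $b$-H\"older, and that $z\kappa$ is integrable, bounded and $C^1$ with bounded derivative. It also shows that the matrix $\nabla\kappa(z)z^{\mathsf T}$, extended by $0$ at the origin, is bounded and continuous. Therefore $v_r$ is bounded, Lipschitz and $C^1$, with bounds independent of $r$, and
\begin{equation}\label{eq:M}
\nabla v_r=M_re-u_re,\qquad
M_r(x):=-\int\nabla\kappa(x-y)(x-y)^{\mathsf T}\,r(dy).
\end{equation}

Choose $J$ such that $|\widehat\kappa|\ge\frac{|c|}2\jp\xi^{-m}$ for $\norm\xi\ge2^J$. Let $\Lambda$ be the multiplier with the real even symbol
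\[
\lambda(\xi):=\frac{1-\chi_0(2^{-J}\xi)}{\widehat\kappa(\xi)}\in\Sy^m ,
\]
read as $0$ for $\norm\xi\le2^J$. This operator deconvolves $\kappa$ at high frequencies. By (C1), we have $\nabla\widehat\kappa+m\xi\jp\xi^{-2}\widehat\kappa\in\Sy^{-m-1-\delta}$. Hence
\begin{equation}\label{eq:parametrix}
\lambda\widehat\kappa-1\in C_c^\infty,\qquad
\lambda\nabla\widehat\kappa+m\xi\jp\xi^{-2}\in\Sy^{-1-\delta}.
\end{equation}

\begin{lemma}[Two-term expansion]\label{lem:expansion}
For $p,q\in\cP(\R^d)$, define a signed measure and a vector measure by
\[
\mu:=v_p\,q-v_q\,p,\qquad \theta:=(M_pe)\,q-(M_qe)\,p .
\]
Then
\begin{equation}\label{eq:expansion}
\Lambda W=\mu-m\nabla\cdot(G*\theta)+F,\qquad \norm F_{W^{1,1}}\le C,
\end{equation}
where $C$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Writing $h:=y-y'$, we have
\[
W(x)=\iint_{h\neq0}(e\cdot h)\,\kappa(x-y)\kappa(x-y')\,p(dy)\,q(dy').
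\]
Let $s_n:=\sum_{0\le l\le n}\kappa_l$, with $s_{-1}=0$. Sorting the products $\kappa_j\kappa_l$ by the larger index gives
\begin{equation}\label{eq:para}
\kappa(x-y)\kappa(x-y')
=\sum_{j\ge0}\kappa_j(x-y)\,s_j(h+x-y)+\sum_{j\ge0}\kappa_j(x-y')\,s_{j-1}(-h+x-y').
\end{equation}
For $h\ne0$, set $E_n(h,z):=s_n(h+z)-\kappa(h)-\nabla\kappa(h)\cdot z$. We claim that
\begin{equation}\label{eq:E}
\norm h\,|E_n(h,z)|\le C2^{-j(1+b)}(1+2^j\norm z)^3,\qquad n\in\{j-1,j\}.
\end{equation}
To prove this, write
\[
E_n(h,z)=\sum_{l\le n}\bigl[\kappa_l(h+z)-\kappa_l(h)-\nabla\kappa_l(h)\cdot z\bigr]
-\sum_{l>n}\bigl[\kappa_l(h)+\nabla\kappa_l(h)\cdot z\bigr].
\]
For $0\le t\le1$ we have $\norm h\le\norm{h+tz}+\norm z$, so \eqref{eq:dyadic} gives
\begin{gather*}
\norm h\,|\kappa_l(h)|\le C2^{-l(1+b)},\qquad
\norm h\,\norm{\nabla\kappa_l(h)}\le C2^{-lb},\\
\norm h\,\norm{\nabla^2\kappa_l(h+tz)}\le C2^{l(1-b)}(1+2^l\norm z).
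\end{gather*}
Since $0<b<1$, Taylor's formula and summation bound the left side of \eqref{eq:E} by
\[
C\bigl[2^{j(1-b)}\norm z^2(1+2^j\norm z)+2^{-j(1+b)}+2^{-jb}\norm z\bigr].
\]
This proves the claim.

Now substitute $s_n(\pm h+z)=\kappa(\pm h)+\nabla\kappa(\pm h)\cdot z+E_n(\pm h,z)$ in \eqref{eq:para}. The main terms are evaluated by
\begin{align*}
\int(e\cdot h)\kappa(h)\,q(dy')&=-v_q(y),&
\int(e\cdot h)\nabla\kappa(h)\,q(dy')&=-M_q(y)e,\\
\int(e\cdot h)\kappa(-h)\,p(dy)&=v_p(y'),&
\int(e\cdot h)\nabla\kappa(-h)\,p(dy)&=M_p(y')e.
\end{align*}
We obtain
\begin{equation}\label{eq:Wsplit}
W=\kappa*\mu+\sum_{i=1}^d(z_i\kappa)*\theta_i+\sum_{j\ge0}R_j,
\end{equation}
where $R_j(x)$ is the integral against $p(dy)q(dy')$ over $\{h\ne0\}$ of
\[
(e\cdot h)\bigl[\kappa_j(x-y)E_j(h,x-y)+\kappa_j(x-y')E_{j-1}(-h,x-y')\bigr].
\]
By \eqref{eq:dyadic} and \eqref{eq:E}, these integrands are uniformly summable, which justifies the interchange of sum and integral. The same bounds give
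\[
\norm{R_j}_{L^1}\le C2^{-j(1+b)}2^{-j\alpha}2^{-jd}=C2^{-j(m+1+b)}.
\]
Moreover, $\widehat R_j$ is supported in $\{\norm\xi\le2^{j+2}\}$. Thus (F1) gives $\norm{\Lambda R_j}_{W^{1,1}}\le C2^{-jb}$, which is summable.

Finally, $\widehat{z\kappa}=i\nabla\widehat\kappa$. By \eqref{eq:parametrix} and (F1), both $\Lambda\kappa-\delta_0$ and $\Lambda(z\kappa)+m\nabla G$ lie in $W^{1,1}$. Since $|\mu|+|\theta|\le C(p+q)$, applying $\Lambda$ to \eqref{eq:Wsplit} proves \eqref{eq:expansion}.
\end{proof}

\noindent Where $W$ vanishes, the first term of the expansion compares $q$ with $Hp$ on $\{v_p\ne0\}$. On $\{v_p=0\}$ it carries no information, and we have to isolate the second term.

\begin{lemma}[Consequences of one vanishing coordinate]\label{lem:ridge}
Suppose that $e\cdot V_{p,q}=0$ on an open set $U$.
\begin{enumerate}[label=(\roman*)]
\item On $U$, the measure $\mu$ equals $v_p\,(q-Hp)$ and is absolutely continuous.
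\item Let $K\subset U\cap\{v_p=0\}$ be compact. Then $\theta|_K=(M_pe)\,(q-Hp)|_K$. Moreover, there are $C>0$ and $0\le\omega\in L^1(\R^d)$ such that
\begin{equation}\label{eq:flat}
\Bigl|\int_K\nabla\varphi\cdot d\theta\Bigr|\le C\norm\varphi_{L^\infty}+\int_{\R^d}\norm{\nabla\varphi}\,\omega\,dx
\end{equation}
for every smooth $\varphi$ that is bounded together with its derivatives.
\end{enumerate}
\end{lemma}

\begin{proof}
On $U$ we have $v_q=Hv_p$, which gives the formula for $\mu$. The function $W$ is integrable and vanishes on $U$, so $\Lambda W$ is smooth on $U$ by (F1). Lemma~\ref{lem:expansion} yields
\[
\mu-m\nabla\cdot(G*\theta)=F_U\quad\text{on }U,\qquad F_U:=\Lambda W-F\in W^{1,1}_{\rm loc}(U).
\]
Since $\nabla G\in L^1$, this proves (i). Applying $I-\Delta$ gives, for $\psi\in C_c^\infty(U)$,
\begin{equation}\label{eq:weak}
\int(\psi-\Delta\psi)\,d\mu+m\int\nabla\psi\cdot d\theta
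=\int(F_U\psi+\nabla F_U\cdot\nabla\psi)\,dx .
\end{equation}

Let $x\in K$. Since $v_p(x)=0$ and $H$ is continuous, the identity $v_q=Hv_p$ gives $v_q(x)=0$ and $\nabla v_q(x)=H(x)\nabla v_p(x)$. By \eqref{eq:M}, $M_q(x)e=H(x)M_p(x)e$, which is the formula for $\theta|_K$.

Let $D$ be the regularized distance to $K$. The functions $v_p,v_q$ are bounded, Lipschitz and zero on $K$, so
\begin{equation}\label{eq:mudist}
|\mu|\le C\min\{1,D\}\,(p+q).
\end{equation}
The factor $D$ will pay for one derivative of the test function. Define
\[
\widetilde\varphi(x):=\int\varphi(x+D(x)z)\,\zeta(z)\,dz .
\]
For $x\notin K$, differentiating and changing variables gives $\partial_i\widetilde\varphi(x)=\sum_l\int k_{il}(x,y)\,\partial_l\varphi(y)\,dy$, where
\[
k_{il}(x,y)=D(x)^{-d}\,\zeta\Bigl(\frac{y-x}{D(x)}\Bigr)\Bigl(\delta_{il}+\frac{y_l-x_l}{D(x)}\,\partial_iD(x)\Bigr).
\]
By (F3), $|k_{il}|+D\norm{\nabla_xk_{il}}\le CD^{-d}\mathbf 1_{\{\norm{y-x}\le D\}}$. Hence, for $x\notin K$,
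\begin{equation}\label{eq:avg}
\norm{\nabla\widetilde\varphi(x)}+D(x)\norm{\nabla^2\widetilde\varphi(x)}
\le\frac C{D(x)^d}\int_{B(x,D(x))}\norm{\nabla\varphi}\,dy .
\end{equation}

Because $\zeta$ is even, the map $\varphi\mapsto\widetilde\varphi$ fixes affine functions. Subtracting from $\varphi$ its first-order Taylor polynomial at $x$, in the definition and in \eqref{eq:avg}, we find on $K^c$ that
\[
|\widetilde\varphi-\varphi|\le C_\varphi D^2,\qquad
\norm{\nabla\widetilde\varphi-\nabla\varphi}\le C_\varphi D,\qquad
\norm{\nabla^2\widetilde\varphi}\le C_\varphi .
\]
Thus $\widetilde\varphi\in C^1$ and $\nabla\widetilde\varphi=\nabla\varphi$ on $K$. The gradient is Lipschitz: use the third bound on segments that avoid $K$, and the second on segments that meet $K$.

Fix $\chi\in C_c^\infty(U)$ equal to $1$ near $K$, and put $\psi:=\chi\widetilde\varphi$. The mollifications of $\psi$ converge in $C^1$. Their Laplacians are uniformly bounded and converge pointwise on $K^c$, and $|\mu|(K)=0$. Therefore \eqref{eq:weak} holds for this $\psi$.

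Let $\pi:=p+q+\mathbf 1_{\supp\chi}\norm{\nabla F_U}\,dx$, a finite measure. Splitting the integrals in \eqref{eq:weak} into $K$ and $K^c$ and using \eqref{eq:mudist}, we get
\[
m\Bigl|\int_K\nabla\varphi\cdot d\theta\Bigr|
\le C\norm\varphi_{L^\infty}+\int_K\norm{\nabla F_U}\norm{\nabla\varphi}\,dx
+C\int_{K^c}\bigl(\norm{\nabla\widetilde\varphi}+D\norm{\nabla^2\widetilde\varphi}\bigr)\,d\pi ,
\]
with $C$ independent of $\varphi$. By \eqref{eq:avg}, inequality \eqref{eq:flat} holds with
\[
\omega(y):=C\,\mathbf 1_K(y)\norm{\nabla F_U(y)}+C\int_{K^c}D(x)^{-d}\,\mathbf 1_{B(x,D(x))}(y)\,\pi(dx).
\]
This function is integrable by Tonelli's theorem.
\end{proof}

\subsection{Identifiability of singular data from one coordinate}\label{sec:one}

\noindent The preceding lemma concerns $q$ only near the data. Symmetry of the kernel and positivity of $q$ turn such local information into a global conclusion.

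\begin{lemma}[Reciprocity]\label{lem:reciprocity}
Let $q=fp+q^\perp$ be the Lebesgue decomposition of $q$ with respect to $p$. If $f=H$ holds $p$-almost everywhere, then $q=p$.
\end{lemma}

\begin{proof}
Since $\kappa$ is even,
\begin{equation}\label{eq:reciprocity}
\int u_p\,dq=\int u_q\,dp=\int u_pH\,dp .
\end{equation}
Hence $\int u_p\,dq^\perp=0$, so $q^\perp=0$ and $q=Hp$. In particular $H\in L^1(p)$, and for every $x$,
\[
\int\kappa(x-y)\bigl(H(x)-H(y)\bigr)\,p(dy)=H(x)u_p(x)-u_q(x)=0 .
\]
We conclude as for harmonic functions of a reversible Markov chain. Multiply by $\arctan H(x)$, integrate against $p$, and symmetrize:
\[
\iint\kappa(x-y)\bigl(H(x)-H(y)\bigr)\bigl(\arctan H(x)-\arctan H(y)\bigr)\,p(dx)\,p(dy)=0 .
\]
Since $\kappa>0$, the function $H$ is $p$-almost everywhere constant. Both measures have mass one, so $q=p$.
\end{proof}

\begin{definition}[Relatively singular law]
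Let $\Pi$ be the affine hull of $\supp p$ and let $k:=\dim\Pi$. We call $p$ \emph{relatively singular} if $k\ge1$ and $p$ is carried by a subset of $\Pi$ of zero $k$-dimensional Lebesgue measure.
\end{definition}

\noindent Examples are atomic laws with at least two atoms, laws carried by a set of Hausdorff dimension less than $k$, and all singular laws that are not carried by a hyperplane. No moment or regularity condition is imposed.

\begin{theorem}[One-coordinate identifiability in the cusp class]\label{thm:one}
Let $\kappa$ be a cusp kernel and let $p\in\cP(\R^d)$ be relatively singular.
\begin{enumerate}[label=(\roman*)]
\item There are countably many hyperplanes through the origin such that every unit vector outside their union identifies $p$.
\item If $p$ is purely atomic, then a unit vector identifies $p$ if and only if it is not orthogonal to $\Pi$.
\end{enumerate}
\end{theorem}

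\begin{proof}
After a translation, $\Pi$ is a linear subspace. Let $P$ be the orthogonal projection onto it. Let $N\subset\Pi$ be a Borel set of zero $k$-dimensional measure with $p(N)=1$; then also $|N|=0$ in $\R^d$. By (C2),
\[
M_p(x)=\int_{y\ne x}\frac{|\phi'(\norm{x-y})|}{\norm{x-y}}\,(x-y)(x-y)^{\mathsf T}\,p(dy).
\]
For $x\in\Pi$ the vectors $x-y$, $y\in\supp p$, span $\Pi$. Therefore
\begin{equation}\label{eq:Mpos}
M_p(x)=PM_p(x)P\quad\text{and}\quad M_p(x)\text{ is positive definite on }\Pi\qquad(x\in\Pi).
\end{equation}

Call a unit vector \emph{bad} if it does not identify $p$. For each bad $e$, choose $q_e\ne p$ and an open $U_e$ with $p(U_e)=1$ on which $e\cdot V_{p,q_e}=0$. Write $q_e=f_ep+q_e^\perp$, and let $H_e,\theta_e$ be the corresponding objects. Choose a Borel set $N_e\subset N\cap U_e$ with $p(N_e)=1$ and $q_e^\perp(N_e)=0$. Since $|N_e|=0$, Lemma~\ref{lem:ridge}(i) gives $(e\cdot w_p)(f_e-H_e)=0$ $p$-almost everywhere. By Lemma~\ref{lem:reciprocity}, the set
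\[
B_e:=\{x\in N_e:\ f_e(x)\ne H_e(x),\ e\cdot w_p(x)=0\}
\]
therefore has positive $p$-measure. Lemma~\ref{lem:ridge}(ii) applies to every compact $K\subset B_e$, with
\begin{equation}\label{eq:thetaK}
\theta_e|_K=(f_e-H_e)\,(M_pe)\,p|_K .
\end{equation}

We first prove (ii). If $p$ is purely atomic and $e$ is bad, then $B_e$ contains an atom $x_0$. Use \eqref{eq:flat} with $K=\{x_0\}$ and $\varphi(x)=s\,\varphi_1((x-x_0)/s)$, where $\varphi_1\in C_c^\infty$. Letting $s\downarrow0$ gives $\nabla\varphi_1(0)\cdot\theta_e(\{x_0\})=0$. Since $\varphi_1$ is arbitrary, \eqref{eq:thetaK} gives $M_p(x_0)e=0$, and \eqref{eq:Mpos} gives $e\perp\Pi$. Conversely, if $e\perp\Pi$, then $e\cdot V_{p,q}\equiv0$ for every $q$ carried by $\Pi$.

For (i), we claim that
\begin{equation}\label{eq:claim}
p(B_{e_1}\cap\dots\cap B_{e_d})=0\qquad\text{whenever $e_1,\dots,e_d$ are bad and linearly independent.}
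\end{equation}
Suppose not, and choose a compact subset $K$ of the intersection with $p(K)>0$. After reordering, $Pe_1,\dots,Pe_k$ is a basis of $\Pi$. Fix $i\le k$. Apply \eqref{eq:flat} to $\varphi=\varphi_0\circ P$ with $\varphi_0\in C_c^\infty(\Pi)$, and let $\omega_0\in L^1(\Pi)$ be the integral of $\omega$ along $\Pi^\perp$. Then
\[
\Bigl|\int_K\nabla\varphi_0\cdot d\theta_{e_i}\Bigr|\le C\norm{\varphi_0}_{L^\infty}+\int_\Pi\norm{\nabla\varphi_0}\,\omega_0\,dx .
\]
The integral on the left is thus a bounded linear functional of the pair $(\varphi_0,\nabla\varphi_0)\in C_0(\Pi)\times L^1(\omega_0\,dx;\Pi)$. The Hahn--Banach and Riesz theorems provide a finite signed measure $\nu_i$ and a bounded field $Y_i$ on $\Pi$ with
\[
\int_K\nabla\varphi_0\cdot d\theta_{e_i}=\int_\Pi\varphi_0\,d\nu_i+\int_\Pi\nabla\varphi_0\cdot Y_i\,\omega_0\,dx .
\]
Hence $T_i:=\theta_{e_i}|_K-Y_i\omega_0\,dx$ is a finite $\Pi$-valued measure on $\Pi$ with divergence $-\nu_i$.

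Since $K\subset N$ is null in $\Pi$, the restriction $T_i|_K$ is given by \eqref{eq:thetaK}. By \eqref{eq:Mpos}, the vectors $M_p(x)e_1,\dots,M_p(x)e_k$ form a basis of $\Pi$ for each $x\in K$, and the factors $f_{e_i}-H_{e_i}$ do not vanish on $K$. So $p|_K\ll|T_i|$ for each $i$, and the polar vectors span $\Pi$ at $p$-almost every point of $K$. By (F5), $p|_K$ is absolutely continuous on $\Pi$. This contradicts $K\subset N$ and $p(K)>0$, and proves \eqref{eq:claim}.

It remains to count the bad directions. Call a Borel set $B$ \emph{saturated} if $p(B)>0$ and some hyperplane through $0$ contains every bad $e$ with $p(B\cap B_e)>0$. Every Borel set $A$ with $p(A)>0$ has a saturated subset. Indeed, choose linearly independent bad vectors $e_1,\dots,e_j$, with $j\ge0$ maximal, such that $B:=A\cap B_{e_1}\cap\dots\cap B_{e_j}$ has positive measure. Then $j<d$ by \eqref{eq:claim}, and by maximality every bad $e$ with $p(B\cap B_e)>0$ lies in the span of $e_1,\dots,e_j$.

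A maximal disjoint family of saturated sets is countable, and its union therefore has full $p$-measure. Each $B_e$ meets a member of this family in positive measure. Hence each bad $e$ lies in one of the countably many associated hyperplanes.
\end{proof}

\begin{remark}[Flat data]
The proof uses nullity in $\Pi$, as opposed to nullity in $\R^d$, only for the set $K$ in the proof of \eqref{eq:claim}, and $w_p=0$ on that set. Hence (i) also holds when $1\le k<d$ and $p$ has a density on $\Pi$, provided the fixed points of $a_p$ have $p$-measure zero.
\end{remark}

\begin{remark}[Role of the hypotheses]
By Counterexample~\ref{cex:constant}, neither (C1) nor the singularity of $p$ can be dropped. A single atom must be excluded because $V_{\delta_0,\delta_h}\equiv-h$.

Nor can the open set be replaced by $\supp p$, as He et al.~\cite{he} observed for the Gaussian kernel. For $\kappa(z)=e^{-\norm z}$, take $p=\frac12(\delta_e+\delta_{-e})$ and $q_t=(1-t)\delta_0+\frac t2(\delta_{2e}+\delta_{-2e})$. Then $a_p(\pm e)=\pm(\tanh1)e$ and $a_{q_t}(\pm e)=\pm c_te$, where $c_t$ is continuous, $c_0=0$ and $c_1=2\tanh1$. So for some $t$ the whole field vanishes on $\supp p$.
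\end{remark}

\subsection{Generic identifiability from two coordinates in the Mat\'ern family}\label{sec:two}

\noindent We now allow arbitrary data and take $\kappa$ to be a Mat\'ern kernel with smoothness $\nu$ and scale $\ell$. For $d=2$, two coordinates are the whole field, so we assume $d\ge3$. By \cite[Lemma 3.3 and Proposition 3.9]{leechun}, there is a companion kernel $\eta$ such that $\Psi_r:=\eta*r$ satisfies
\begin{equation}\label{eq:companion}
\ell^2\nabla\Psi_r=w_r,\qquad L\Psi_r=(d+2\nu)u_r,\qquad L:=I-\ell^2\Delta .
\end{equation}
Here $\widehat\eta$ is a positive multiple of $(1+\ell^2\norm\xi^2)^{-\nu-d/2-1}$. By (F1), $\Psi_r\in W^{d+2,1}$ for every $r$.

For a function $\Psi$, set
\[
X:=\partial_2\Psi\,\partial_1-\partial_1\Psi\,\partial_2,\qquad
g_2:=\norm{\nabla\Psi}^2,\qquad g_j:=\partial_j\Psi\quad(3\le j\le d),
\]
and define
\[
\Theta[\Psi]:=\det\bigl(X^ng_j\bigr)_{1\le n\le d-1,\ 2\le j\le d}.
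\]
Expanded by the Leibniz rule, $\Theta[\Psi]$ is a homogeneous polynomial in the derivatives of $\Psi$ of order at most $d$. Thus $\Theta[\Psi_p]$ is defined almost everywhere for every $p$.

\begin{proposition}[Determinant criterion]\label{prop:det}
Suppose that $\Theta[\Psi_p]\ne0$ almost everywhere. If $q\in\cP(\R^d)$ and the first two coordinates of $V_{p,q}$ vanish on $\R^d$, then $q=p$.
\end{proposition}

\begin{proof}
Write $\Psi:=\Psi_p$ and $\Phi:=\Psi_q$. By \eqref{eq:companion},
\begin{equation}\label{eq:twosystem}
\partial_1\Phi=H\partial_1\Psi,\qquad\partial_2\Phi=H\partial_2\Psi,\qquad L\Phi=HL\Psi .
\end{equation}
We show that $H\in W^{1,1}_{\rm loc}$ has zero gradient.

By (F4), almost all of $\R^d$ is covered by countably many measurable sets $B$ on which $\Psi$ and $\Phi$, with their derivatives up to order $d+2$, agree with $C^{d+2}$ functions. Fix such a $B$ and replace $\Psi,\Phi$ by these functions. Write $\doteq$ for equality almost everywhere on $B$. By (F4), such an equality between $C^1$ functions may be differentiated. We work in the open set $\{X\ne0\}$, which contains almost all of $B$ because $\Theta[\Psi]\ne0$. On it, the forms $d\Psi,dx_3,\dots,dx_d$ are a basis of the covectors that annihilate $X$.

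For a $C^1$ function $f$, put
\[
f_*:=\frac{\partial_1f\,\partial_1\Psi+\partial_2f\,\partial_2\Psi}{(\partial_1\Psi)^2+(\partial_2\Psi)^2},\qquad
f_{[j]}:=\partial_jf-f_*\,\partial_j\Psi\quad(j\ge3).
\]
Call $f$ a \emph{first integral} if $Xf\doteq0$. In that case
\begin{equation}\label{eq:df}
df\doteq f_*\,d\Psi+\sum_{j\ge3}f_{[j]}\,dx_j .
\end{equation}
If also $f\in C^2$, take the Lie derivative of \eqref{eq:df} along $X$. Since $X\Psi=0$ and $Xx_j=0$ for $j\ge3$, we obtain $0\doteq(Xf_*)\,d\Psi+\sum_{j\ge3}(Xf_{[j]})\,dx_j$. Hence $f_*$ and the $f_{[j]}$ are again first integrals.

By \eqref{eq:twosystem}, $\Phi$ is a first integral and $\Phi_*\doteq H$. Taking the exterior derivative of \eqref{eq:df} for $f=\Phi$ and reading off the coefficient of $d\Psi\wedge dx_j$ gives $\Phi_{[j]*}\doteq\Phi_{*[j]}$. Taking its divergence then gives
\[
\Delta\Phi\doteq\Phi_*\Delta\Psi+\Phi_{**}\,g_2+2\sum_{j\ge3}\Phi_{*[j]}\,g_j+\sum_{j\ge3}\Phi_{[j][j]} .
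\]
The last equation of \eqref{eq:twosystem} becomes
\[
\Phi_{**}\,g_2+2\sum_{j\ge3}\Phi_{*[j]}\,g_j\doteq\ell^{-2}(\Phi-\Phi_*\Psi)-\sum_{j\ge3}\Phi_{[j][j]} .
\]
The coefficients on the left and the whole right side are first integrals. Applying $X$ repeatedly yields
\[
\Phi_{**}\,X^ng_2+2\sum_{j\ge3}\Phi_{*[j]}\,X^ng_j\doteq0,\qquad n=1,\dots,d-1 .
\]
Since $\Theta[\Psi]\neq0$, we get $\Phi_{**}\doteq0$ and $\Phi_{*[j]}\doteq0$. Then \eqref{eq:df} for $f=\Phi_*$ gives $\nabla H\doteq\nabla\Phi_*\doteq0$.

It follows that $H$ is constant on $\R^d$. Since $\int u_p\,dx=\int u_q\,dx$, we have $u_p=u_q$, and $\widehat\kappa>0$ gives $p=q$.
\end{proof}

\noindent The criterion holds at all but countably many points of every segment that ends at one fixed law.

\begin{theorem}[Generic two-coordinate identifiability]\label{thm:two}
Let $\kappa$ be a Mat\'ern kernel. There is a finite Gaussian mixture $p_*$ with the following property. For every $p_0\in\cP(\R^d)$ and all but countably many $t\in[0,1]$, the law $p_t:=(1-t)p_0+tp_*$ is the only $q\in\cP(\R^d)$ for which the first two coordinates of $V_{p_t,q}$ vanish on $\R^d$.
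\end{theorem}

\begin{proof}
Consider $f(x):=x_2+\sum_{j\ge3}x_jx_1^{j-2}$. On the plane $x_3=\dots=x_d=0$, the objects associated with $f$ are
\[
X=\partial_1,\qquad g_j=x_1^{j-2}\quad(j\ge3),\qquad g_2=1+\sum_{j\ge3}x_1^{2(j-2)} .
\]
The derivatives of these polynomials have the distinct degrees $0,\dots,d-3$ and $2d-5$. Their Wronskian, which is $\Theta[f]$ on the plane, is therefore nonzero at some point $x_0$.

Let $\mathsf g$ be the standard Gaussian density. The $d$-jets at $x_0$ of the translates of $\eta*\mathsf g$ span the space of all $d$-jets. Otherwise a nonzero constant-coefficient differential operator would annihilate $\eta*\mathsf g$, whose Fourier transform is positive. Hence there are $z_1,\dots,z_n$ such that the homogeneous polynomial
\[
(c_1,\dots,c_n)\longmapsto\Theta\Bigl[\sum_ic_i\,(\eta*\mathsf g)(\cdot-z_i)\Bigr](x_0)
\]
is not identically zero. It is nonzero at some point with all $c_i>0$, and by homogeneity we may assume $\sum_ic_i=1$. Let $p_*$ have density $\sum_ic_i\,\mathsf g(\cdot-z_i)$. Then $\Theta[\Psi_{p_*}]$ is real analytic and nonzero at $x_0$, so it is nonzero almost everywhere.

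For almost every $x$, the map $t\mapsto\Theta[\Psi_{p_t}](x)$ is a polynomial of degree at most $n_0:=\deg\Theta$ that does not vanish at $t=1$. Thus almost every $x$ belongs to at most $n_0$ of the sets $Z_t:=\{\Theta[\Psi_{p_t}]=0\}$. For each integer $R\ge1$, only finitely many $t$ can then have $|Z_t\cap B(0,R)|\ge1/R$. So $|Z_t|=0$ for all but countably many $t$, and Proposition~\ref{prop:det} applies.
\end{proof}

\section{Stability}\label{sec:stability}

\noindent We turn to (Q3), again for a general cusp kernel. Distant model mass is almost invisible on a bounded region \cite[Counterexample 4.1]{leechun}, so any estimate needs a tail term or a tightness assumption. We treat the two options in turn.

\subsection{H\"older stability from one coordinate}

\noindent Let $d_{\rm BL}(p,q)$ be the supremum of $|\int f\,d(p-q)|$ over $1$-Lipschitz $f$ with $|f|\le1$. For a compact set $A$, write $A_\rho:=\{x:\dist(x,A)<\rho\}$.

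\begin{assumption}[Dimension and margin]\label{ass:margin}
The set $A:=\supp p$ is compact, and there are $C_0>0$, $\gamma\in(0,d]$ and $\beta\in(0,1]$ such that
\[
|A_\rho|\le C_0\rho^\gamma\quad(0<\rho\le1),\qquad
p(\{|e\cdot w_p|\le t\})\le C_0t^\beta\quad(t>0).
\]
\end{assumption}

\noindent The first condition holds when $A$ lies in a compact submanifold of codimension $\gamma\geq1$. If $a_p$ has no fixed point in $A$, the second holds for almost every $e$ with $\beta=1/2$. Indeed, the average of $|e\cdot w_p|^{-1/2}$ over unit vectors is $C\norm{w_p}^{-1/2}$, so Fubini's theorem and Markov's inequality apply.

\begin{theorem}[H\"older stability]\label{thm:holder}
Let $\kappa$ be a cusp kernel, let $p$ and $e$ satisfy Assumption~\ref{ass:margin}, and let $U\supset A$ be bounded and open. There is $C$ such that, for every $q\in\cP(\R^d)$,
\begin{equation}\label{eq:holder}
d_{\rm BL}(p,q)\le C\Bigl(\sup_U|e\cdot V_{p,q}|\Bigr)^{\vartheta}+2\,q(U^c),
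\qquad\vartheta:=\frac{b\beta\gamma}{8d(m+b)} .
\end{equation}
\end{theorem}

\begin{proof}
Constants in this proof do not depend on $q$. Let $\eps$ be the supremum in \eqref{eq:holder}, and fix $\rho_0\in(0,1/2]$ with $A_{3\rho_0}\subset U$. Let $0<\rho\le\rho_0$ satisfy $\eps\le\rho^{1+m/b}$, and set
\[
t:=\rho^{\gamma/(4d)}\ge\rho^{1/4},\qquad s:=\rho^{1/b}\le\rho^2,\qquad\sigma:=q-Hp .
\]
Note that $u_p$ is bounded below on $U$, that $H\le C$ on $A$, and that $|W|\le C\eps$ on $U$.

We first estimate $\mu$ near $A$. By Lemma~\ref{lem:expansion}, $\mu=\Lambda(\mathbf 1_UW)+g$, where
\[
g:=\Lambda(\mathbf 1_{U^c}W)+m\nabla\cdot(G*\theta)-F .
\]
Since $\norm W_{L^1}\le C$, facts (F1) and (F2) show that $g$ has norm at most $C$ in $L^{2d/(2d-1)}(A_{2\rho_0})$. H\"older's inequality gives $\int_{A_{2\rho}}|g|\le C\rho^{\gamma/(2d)}=Ct^2$. For bounded $\varphi$ vanishing outside $A_\rho$, the bound on $\Lambda\zeta_s$ in (F1) now yields
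\begin{equation}\label{eq:mutest}
\Bigl|\int\varphi*\zeta_s\,d\mu\Bigr|\le C\norm\varphi_{L^\infty}(s^{-m}\eps+t^2)\le C\norm\varphi_{L^\infty}t^2 .
\end{equation}

Next we divide by $v_p$ where it is not small. Define
\[
\chi:=\Bigl(1-\frac{\dist(\cdot,A)}\rho\Bigr)_+\min\Bigl\{1,\Bigl(\frac{|v_p|}t-1\Bigr)_+\Bigr\}.
\]
Let $\psi$ have H\"older norm $\norm\psi_{C^b}\le1$, and put $\varphi:=\psi\chi/v_p$, extended by zero. Then $\norm\varphi_{L^\infty}\le1/t$ and
\[
\norm{\varphi-\varphi*\zeta_s}_{L^\infty}\le C\Bigl(\frac{s^b}t+\frac s{\rho t}+\frac s{t^2}\Bigr)\le Ct .
\]
By \eqref{eq:W}, $v_p\sigma=\mu-(W/u_p)\,p$. Combining this with \eqref{eq:mutest}, $|\mu|(\R^d)\le C$ and $\eps\le t^2$, we obtain for every $\psi\in C^b$ that
\begin{equation}\label{eq:inner}
\Bigl|\int\psi\chi\,d\sigma\Bigr|\le Ct\,\norm\psi_{C^b}.
\end{equation}

Reciprocity controls the remaining mass. The margin condition gives $\int(1-\chi)H\,dp\le Ct^\beta$. By \eqref{eq:reciprocity}, $\int u_p\,d\sigma=0$. Hence \eqref{eq:inner} with $\psi=u_p$ gives
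\begin{equation}\label{eq:outer}
\int u_p(1-\chi)\,d(q+Hp)=2\int u_p(1-\chi)H\,dp-\int u_p\chi\,d\sigma\le Ct^\beta .
\end{equation}

Now take $\psi:=\kappa*(Hp)$, which satisfies $\norm\psi_{C^b}\le C$ and $0\le\psi\le Cu_p$. Since $\kappa*\sigma=Hu_p-\psi$, estimates \eqref{eq:inner} and \eqref{eq:outer} give
\[
\frac12\iint\kappa(x-y)\bigl(H(x)-H(y)\bigr)^2p(dx)\,p(dy)=\int H\,(\kappa*\sigma)\,dp=\int\psi\,d\sigma\le Ct^\beta .
\]
The kernel is bounded below on $A-A$. With $\overline H:=\int H\,dp$, it follows that $\norm{H-\overline H}_{L^1(p)}\le Ct^{\beta/2}$.

Let $f$ be $1$-Lipschitz with $|f|\le1$. Since $\chi$ is supported in $U$ and $u_p$ is bounded below there, \eqref{eq:inner} and \eqref{eq:outer} give $|\int_Uf\,d\sigma|\le Ct^\beta$. Therefore
\[
\Bigl|\int_Uf\,dq-\overline H\int f\,dp\Bigr|\le Ct^{\beta/2}.
\]
The choice $f=1$ gives $|\overline H-q(U)|\le Ct^{\beta/2}$. Together these imply $d_{\rm BL}(p,q)\le Ct^{\beta/2}+2q(U^c)$.

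If $0<\eps\le\rho_0^{1+m/b}$, take $\rho=\eps^{b/(m+b)}$, so that $t^{\beta/2}=\eps^\vartheta$. If $\eps=0$, let $\rho\downarrow0$. For larger $\eps$, the bound $d_{\rm BL}\le2$ gives \eqref{eq:holder} after enlarging $C$.
\end{proof}

\begin{remark}
The estimate uses values of one coordinate near the data and no derivative of the field. The coefficient $2$ is optimal, as the mass-escape sequence $q_n=\frac12(p+\delta_{z_n})$ with $\norm{z_n}\to\infty$ shows. We have not tried to optimize $\vartheta$, which is small in high dimension.
\end{remark}

\subsection{Convergence under tightness}

\noindent The compactness argument of \cite[Theorem 4.10]{leechun} carries over to every identifying direction.

\begin{corollary}[Weak convergence from one coordinate]\label{cor:tight}
Suppose that $e$ identifies $p$, and let $U$ be open with $p(U)=1$. If $(q_n)$ is tight and $e\cdot V_{p,q_n}(x)\to0$ for every $x\in U$, then $q_n$ converges weakly to $p$.
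\end{corollary}

\begin{proof}
By Prokhorov's theorem it suffices to identify each subsequential limit $q\in\cP(\R^d)$. Since $\kappa$ and $z\kappa$ are bounded and continuous, $u_{q_n}\to u_q>0$ and $w_{q_n}\to w_q$ pointwise along the subsequence. Hence $e\cdot V_{p,q}=0$ on $U$, and $q=p$.
\end{proof}

\section{Conclusion}

The number of coordinates needed for identification separates the two branches of the companion-elliptic family. With the Gaussian kernel, no coordinate can be omitted for any compactly supported data. With a Mat\'ern kernel, two coordinates identify a generic law, and one coordinate observed near the data identifies every relatively singular law. The last statement comes from the cusp of the kernel, so it also holds outside the companion-elliptic family. The singularities of one coordinate fix the density of the model with respect to the data, and reciprocity leaves no room for model mass elsewhere.

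These results concern the population field and make no claim about the training dynamics. We leave three questions open. The first is whether a relatively singular law can have a bad direction that is not orthogonal to its affine hull. The second is whether a generic smooth density needs the second coordinate in Theorem~\ref{thm:two}. The third is the optimal exponent in Theorem~\ref{thm:holder}.

\end{document}
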